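# A short proof of the convergence theorems for the Riemannian stochastic quasi-Newton algorithm with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasai, Sato and Mishra gave a global convergence rate on non-convex functions for their Riemannian stochastic quasi-Newton algorithm with variance reduction (R-SQN-VR). We give a short proof of this rate, with the same step size, epoch length and constant. Three one-step inequalities are summed over an epoch, without weights, and combined by the Cauchy–Schwarz inequality. No Lyapunov function, curvature comparison, or trace or determinant estimate is used. Two of the three inequalities also give the other two theorems of that paper: global convergence, here almost surely as well as in expectation, and the local linear rate, here with smaller constants.

## 1 Introduction

Let $f_1,\dots,f_N$ be loss functions on a finite-dimensional Riemannian manifold $\mathcal M$, and consider

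$$\min_{w\in\mathcal M}\ f(w),\qquad f=\frac1N\sum_{n=1}^N f_n .$$

The *stochastic variance reduced gradient* method (SVRG) [3] works in epochs. It computes one full gradient per epoch, at a *snapshot* point, and uses it to correct the stochastic gradients that follow. R-SQN-VR [1] combines the Riemannian form of this method [6, 10] with a limited-memory BFGS operator.

For non-convex functions on Euclidean space, SVRG was analyzed in [4] and [5]. The proof in [4] uses a *Lyapunov function* whose coefficients solve a backward recursion. Zhang, Reddi and Sra [6] carried it to manifolds by means of a comparison inequality for geodesic triangles [7]. The quasi-Newton analyses [1, 8] follow the same pattern. Han and Gao [9] found a much simpler proof for Riemannian SVRG. With one sample per step, however, it requires the step size $\alpha$ and the epoch length $m$ to satisfy $m\alpha=O(1)$. In the main theorem of [1], Theorem 3.2, $m\alpha$ grows like a power of $N$.

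This paper makes three contributions. (i) It proves that theorem by direct summation over an epoch. (ii) It proves the necessary geometric and quasi-Newton estimates by Taylor's formula and compactness, so that no lemma of [1] is assumed. (iii) It derives Theorems 3.1 and 3.3 of [1] from the same estimates, under fewer hypotheses.

The idea is that the distance to the snapshot responds to the *mean* of a step at first order, but to its *noise* only at second order. The total noise of an epoch is therefore bounded by a multiple of the total squared gradient plus a small multiple of itself.

Section 2 recalls the algorithm, and Section 3 states the theorems, numbered as in [1]. Section 4 compares the statements and proofs with earlier ones. Complete proofs are in Appendices A and B.

## 2 The algorithm R-SQN-VR

Write $d$ for the Riemannian distance. A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_w(0)=w$ and $\mathrm DR_w(0)=\mathrm{id}$. A *vector transport* provides linear maps $\mathcal T_\eta:T_w\mathcal M\to T_{R_w(\eta)}\mathcal M$ with $\mathcal T_0=\mathrm{id}$ [2]. We write $P_\eta$ for parallel translation along $s\mapsto R_w(s\eta)$, $0\le s\le1$.

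**Inner iterations.** Epoch $k=0,1,\dots$ starts at the snapshot $w_0^k=\tilde w^k$. For $t=0,\dots,m_k-1$, draw $i\in\{1,\dots,N\}$ uniformly and independently of the past. With $\eta=R_{\tilde w^k}^{-1}(w_t^k)$, set

$$\xi_t^k=\operatorname{grad}f_i(w_t^k)-\mathcal T_\eta\big(\operatorname{grad}f_i(\tilde w^k)-\operatorname{grad}f(\tilde w^k)\big),$$

$$\mathcal H_t^k=\mathcal T_\eta\tilde{\mathcal H}^k\mathcal T_\eta^{-1},\qquad w_{t+1}^k=R_{w_t^k}(-\alpha_t^k\mathcal H_t^k\xi_t^k).$$

**Snapshot and output.** Under Option I, $\tilde w^{k+1}$ is either a uniformly chosen one of $w_1^k,\dots,w_{m_k}^k$ or their Karcher mean, a minimizer of $\sum_t d(\cdot,w_t^k)^2$. Under Option II, $\tilde w^{k+1}=w_{m_k}^k$. After $K$ epochs, Option III returns $\tilde w^K$. Option IV returns a point $w_{\rm sol}$ chosen uniformly among the $w_t^k$ with $0\le t<m_k$ and $0\le k<K$, the range over which the proof in [1] sums.

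**Curvature pairs.** After each epoch, with $\eta=R_{\tilde w^k}^{-1}(\tilde w^{k+1})\neq0$, form

$$s=\mathcal T_\eta\eta,\qquad y=\kappa^{-1}\operatorname{grad}f(\tilde w^{k+1})-\mathcal T_\eta\operatorname{grad}f(\tilde w^k),\qquad \kappa=\frac{\|\eta\|}{\|\mathrm DR_{\tilde w^k}(\eta)[\eta]\|}.$$

The pair is stored if $\langle s,y\rangle\ge\epsilon\|s\|^2$, where $\epsilon>0$ is fixed. At most $L$ pairs are kept, and the older ones are moved to the new snapshot by $\mathcal T_\eta$.

**Inverse Hessian approximation.** If $k\le1$ or the memory is empty, then $\tilde{\mathcal H}^k=\mathrm{id}$. Otherwise, start from $(\langle s,y\rangle/\|y\|^2)\,\mathrm{id}$ for the newest pair, and apply for each stored pair the update

$$\mathcal H\mapsto V^*\mathcal HV+\frac{s\langle s,\cdot\rangle}{\langle s,y\rangle},\qquad V=\mathrm{id}-\frac{y\langle s,\cdot\rangle}{\langle s,y\rangle}.\tag{1}$$

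## 3 Convergence analysis

The following is the part of Assumption 1 of [1] that we need.

**Assumption 1.**

(1.1) Each $f_n$ is of class $C^2$.

(1.2) The iterates, and the retraction curves of all steps, stay in a $\rho$-totally retractive neighborhood $\Theta$ of a critical point $w^*$. That is, for each $w\in\Theta$, $R_w$ is a diffeomorphism on the ball $\|\eta\|<\rho$, and the image of this ball contains $\Theta$. Inverse retractions are taken in this ball.

(1.3) There is $\Lambda>0$ such that $\frac{d^2}{ds^2}f(R_w(s\eta))\le\Lambda$ for $w\in\Theta$ and $\|\eta\|=1$, as long as the curve has not left $\Theta$.

(1.4) Each $\mathcal T_\eta$ is an isometry.

(1.5) Each point of $\mathcal M$ has a neighborhood such that $\|\mathcal T_\eta-\mathrm DR_w(\eta)\|\le c_0\|\eta\|$ for $w,z$ in it and $\eta=R_w^{-1}(z)$.

(1.6) At every iterate $w$, $\frac1N\sum_n\|\operatorname{grad}f_n(w)\|^2\le C^2$.

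**Essential inequalities.** There are constants $\theta\ge0$ and $\tau_1,\tau_2,\beta>0$ such that, for $w,z\in\Theta$ and $\eta=R_w^{-1}(z)$ (Lemma A.1),

$$\|\mathcal T_\eta-P_\eta\|\le\theta\|\eta\|,\qquad \tau_1d(w,z)\le\|\eta\|\le\tau_2d(w,z),\tag{2}$$

$$\|\operatorname{grad}f_n(z)-P_\eta\operatorname{grad}f_n(w)\|\le\beta\,d(w,z).\tag{3}$$

There is also a constant $Z>0$, depending only on the metric, $R$ and $\Theta$, with the following property (Lemma A.2). For all $x,w\in\Theta$, some $u\in T_w\mathcal M$ with $\|u\|\le d(x,w)$ satisfies

$$d(x,R_w(v))^2\le d(x,w)^2+2\langle u,v\rangle+Z\|v\|^2\quad\text{whenever }R_w(v)\in\Theta.\tag{4}$$

Finally, there are $0<\gamma\le\Gamma$ such that, for all $k,t\ge0$ (Lemma A.3),

$$\gamma\,\mathrm{id}\preceq\mathcal H_t^k\preceq\Gamma\,\mathrm{id}.\tag{5}$$

The theorems hold for *any* constants satisfying (2)–(5). We abbreviate

$$B=\sqrt{\beta^2+\tau_2^2C^2\theta^2}.$$

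The first result concerns decaying step sizes.

**Assumption 2.** The step sizes satisfy $\sum\alpha_t^k=\infty$ and $\sum(\alpha_t^k)^2<\infty$.

**Theorem 3.1 (Global convergence).** *Under Assumptions 1 and 2 and Option II, $\|\operatorname{grad}f(w_t^k)\|^2\to0$ as $k\to\infty$, almost surely and in expectation.*

The main theorem concerns a fixed step size. Part (ii) is the statement of [1].

**Theorem 3.2 (Global rate on non-convex functions).** *Under Assumption 1, run $K$ epochs of length $m\ge1$ with step size $\alpha$ and Options II and IV. Put*

$$T=mK,\qquad h=\alpha\Gamma B,\qquad \delta=\gamma-\alpha\Lambda\Gamma^2(1+8m^2h^2).$$

*(i) If $8Zmh^2\le1$ and $\delta>0$, then*

$$\mathbb E\|\operatorname{grad}f(w_{\rm sol})\|^2\le\frac{f(\tilde w^0)-\mathbb Ef(\tilde w^K)}{T\alpha\delta}.$$

*(ii) Suppose $\mathbb Ef(\tilde w^K)\ge f(w^*)$, as is the case when $w^*$ minimizes $f$ on $\Theta$. Let $\zeta\ge1$, $0<a_1<1$ and $0<a_2<2$. Let $\mu_0\in(0,1)$ be sufficiently small, namely $\mu_0\le\zeta/Z$, and set*

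$$\alpha=\frac{\mu_0\tau_1}{BN^{a_1}\Gamma\zeta^{a_2}},\qquad m=\left\lfloor\frac{N^{3a_1/2}}{5\mu_0\zeta^{1-a_2}\tau_1(2\tau_1+1)}\right\rfloor.$$

*If $\varrho>0$ satisfies*

$$\frac{B\gamma}{\Lambda\Gamma}\Big(1-\frac{\varrho\Gamma}{\mu_0\gamma\tau_1}\Big)>\frac{2\mu_0(e-1)}{\zeta^{2-a_2}\tau_1}+\frac{\mu_0\tau_1}{N^{a_1}\zeta^{a_2}}+\frac{4\mu_0^2(e-1)}{N^{3a_1/2}\zeta^{a_2}(2\tau_1+1)},\tag{6}$$

*then*

$$\mathbb E\|\operatorname{grad}f(w_{\rm sol})\|^2\le\frac{BN^{a_1}\zeta^{a_2}\,[f(\tilde w^0)-f(w^*)]}{T\varrho}.\tag{7}$$

In [1], $\zeta$ stands for the curvature constant of [6], which is at least $1$. Taking $a_1=2/3$ and holding the other constants fixed, $O(N+N^{2/3}/\varepsilon)$ gradient evaluations make (7) at most $\varepsilon$.

The last result is local and needs convexity.

**Assumption 3.** The second derivatives in (1.3) are at least $\lambda>0$.

Let $\Theta_0$ be the set of $w\in\Theta$ for which the retraction curves from $w$ to $w^*$ and from $w^*$ to $w$ stay in $\Theta$. Let $\mathbb E_k$ denote expectation given the history before epoch $k$.

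**Theorem 3.3 (Local rate on retraction-convex functions).** *Under Assumptions 1 and 3, use Option I with fixed $m$ and $\alpha$, where $\gamma\lambda^2\tau_1^2>\frac52\alpha\Lambda\Gamma^2B^2$. Along any sequence $\tilde w^k\to w^*$ there is $K_{th}$ such that, for all $k>K_{th}$,*

$$\mathbb E_k\,d(\tilde w^{k+1},w^*)^2\le\frac{2(\Lambda\tau_2^2+4m\alpha^2\Lambda\Gamma^2B^2)}{m\alpha(\gamma\lambda^2\tau_1^2-\frac52\alpha\Lambda\Gamma^2B^2)}\;d(\tilde w^k,w^*)^2.\tag{8}$$

*The inequality also holds, with total expectations on both sides, for every epoch whose iterates lie in $\Theta_0$ almost surely.*

The version in [1] has $16$ and $14$ in place of $4$ and $\frac52$, so it follows from this one.

## 4 Comparisons

**The statements.** Three hypotheses of [1] are not needed here: the Hessian bound on $\|\operatorname{grad}f\|^2$ in Theorem 3.1, and the locking condition and the additional step-size condition in Theorem 3.3. Three conventions that the proofs in [1] use tacitly have been made explicit.

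- Theorem 3.1 concerns Option II, and it can fail under Option I. Take $f(w)=w^2/2$ on $\mathbb R$, $N=1$ and $m_k=2^k$. Let the last step of epoch $k$ have size $1/(k+2)$ and the others $8^{-k-1}$. Each epoch multiplies the averaged snapshot by a positive factor $1-O(2^{-k})$, so a nonzero start does not tend to $0$.
- Inequality (7) uses $\mathbb Ef(\tilde w^K)\ge f(w^*)$. For an arbitrary local minimizer, its right side can be negative.
- In Theorem 3.3, $K_{th}$ depends on the sample path, which is why (8) is conditional. The proof in [1] applies convexity between $w^*$ and every iterate of the epoch. That is the case covered by the last sentence of our theorem.

The supplement of [1] restates Theorem 3.2 with different constants. These involve an extra hypothesis comparing $R^{-1}$ with $\mathrm{Exp}^{-1}$. Part (ii) is the main-text version, which has no such hypothesis. Part (i) also applies to the supplement's epoch length, for which $mh^2$ and $m^2h^3$ are again $O(\mu_0)$ uniformly in $N$.

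**The threshold on $\mu_0$.** No threshold is specified in [1]. Ours does not depend on $N$, $K$ or $f$. For the exponential map in the setting of [6], one may take $Z=\zeta$, and the threshold is then no restriction.

For general retractions, solvability of (6) is not enough, as the following example shows. It is not used in the proofs. Take $\mathcal M=\mathbb R^2$, $\mathcal T=\mathrm{id}$, $K=1$, $\tilde w^0=(1,0)$, $N$ even, and

$$f_n(x,y)=\tfrac12x^2+(-1)^nxy+\sigma^2y^2,\qquad R_w(v)=w+v+\big(0,\sqrt{v_1^2+\sigma^2}-\sigma\big).$$

On a large disc $\Theta$ and for small $\sigma>0$, we may take $\Lambda=\beta=\tau_2=2$, $\tau_1=\frac12$, $\theta=0$ and $\gamma=\Gamma=\zeta=1$. Fix any $\mu_0\le\frac1{10}$. Then (6) has a solution $\varrho$ independent of $N$.

In the limit $\sigma=0$, the iterates satisfy

$$x_{t+1}=x_t-\alpha(x_t\pm y_t),\qquad y_{t+1}=y_t\mp\alpha(x_t-1)+\alpha|x_t\pm y_t|.$$

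Thus $y_1=\alpha$, $\mathbb Ey_{t+1}\ge(1+\alpha)\mathbb Ey_t$ and $\mathbb Ex_{t+1}^2\ge\alpha^2\mathbb Ey_t^2$. Since $m\alpha\asymp N^{a_1/2}$, the quantity $\mathbb Ex_{m-1}^2$ outgrows every power of $N$. By continuity in $\sigma$, (7) fails for large $N$ and small $\sigma>0$.

**The proofs.** The table lists what is replaced in the proof of Theorem 3.2.

| Step | Earlier argument | Present argument |
|---|---|---|
| Control of an epoch | Lyapunov function, auxiliary parameter, backward recursion, geometric series [1, 4, 6], [9, Theorem 1] | Unweighted sums and Cauchy–Schwarz |
| Distance to the snapshot | Triangle comparison, plus a hypothesis relating $R$ to $\mathrm{Exp}$ [1], [9, Theorem 1] | Taylor's formula and the triangle inequality |
| Bounds on $\mathcal H_t^k$ | Trace, determinant or norm recursions [1, 11] | A continuous map on a compact set |

The closest short proof is [9, Theorem 2]. It bounds the distance to the snapshot by the sum of the step lengths. This discards the cancellation in the noise and leads to the restriction $m^2h^2=O(1)$. Keeping the linear term of (4) lets us absorb the noise as soon as $mh^2$ is small.

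Several ingredients are borrowed. The inequalities of Lemma A.4 are Riemannian forms of those in [4]. Absorbing the total variance of an epoch also occurs in [5], there with sub-epochs and a weighted mirror-descent estimate. Lemma A.2 is a form of the known semiconcavity of the squared distance, and its last step is Calabi's device [12]. The fact about sequences used for Theorem 3.1 is classical [13]. Appendix B follows the outline of [1], including the Karcher mean bound of [10].

## 5 Conclusions

The three convergence theorems for R-SQN-VR follow from a variance inequality, a descent inequality and a distance inequality. The non-convex rate needs only their sums over an epoch. The quasi-Newton operator enters only through (5). The theorems therefore hold for any self-adjoint preconditioner that satisfies (5) and is chosen before the current sample is drawn.

## A Proofs for non-convex functions

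Assumption 1 holds throughout. The closure $\bar\Theta$ is compact, because $\Theta$ lies in the image of a closed ball under $R_{w^*}$. Hence $f$, the $\operatorname{grad}f_n$ and the $\xi_t^k$ are bounded. Constants in $O(\cdot)$ are uniform over base points in $\bar\Theta$ and tangent vectors of bounded length.

We use one textbook fact: $d^2$ is smooth on a neighborhood of the diagonal of $\mathcal M\times\mathcal M$. It follows from the existence of totally normal neighborhoods [14, Chapter 3].

### A.1 Preliminary lemmas

**Lemma A.1.** *Constants satisfying (2) and (3) exist. Moreover,*

$$d(w,R_w(v))=O(\|v\|),\qquad\|\mathrm DR_w(v)-P_v\|=O(\|v\|).\tag{A.1}$$

*Proof.* The curve $s\mapsto R_w(sv)$ has speed $O(\|v\|)$. This gives the first estimate and $\tau_1$.

By the inverse function theorem, $(w,v)\mapsto(w,R_w(v))$ is a local diffeomorphism at each $(w,0)$. By compactness, there is $r>0$ such that each $z$ with $d(w,z)\le r$ has a preimage under $R_w$ whose norm is $O(d(w,z))$ and less than $\rho$. By (1.2), this preimage is $\eta$. If instead $d(w,z)>r$, then $\|\eta\|<\rho\,d(w,z)/r$. This gives $\tau_2$.

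The quantities

$$P_v^{-1}\mathrm DR_w(v)-\mathrm{id}\qquad\text{and}\qquad P_v^{-1}\operatorname{grad}f_n(R_w(v))-\operatorname{grad}f_n(w)$$

are $C^1$ in $(w,v)$ and vanish at $v=0$, so they are $O(\|v\|)$. This gives the second estimate and $\beta$.

Finally, (1.5), a finite cover of $\bar\Theta$ and (A.1) give $\|\mathcal T_\eta-P_\eta\|=O(\|\eta\|)$ for small $\eta$. For the remaining $\eta$, use $\|\mathcal T_\eta-P_\eta\|\le2$. ∎

Together, (2) and (3) give

$$\|\operatorname{grad}f_n(z)-\mathcal T_\eta\operatorname{grad}f_n(w)\|\le\big(\beta+\theta\tau_2\|\operatorname{grad}f_n(w)\|\big)\,d(w,z).\tag{A.2}$$

**Lemma A.2.** *A constant $Z$ satisfying (4) exists.*

*Proof.* Choose $r>0$ so small that the triples $(p,w,v)$ with $w\in\bar\Theta$, $d(p,w)\le r$ and $\|v\|\le r$ form a compact set, near which $d(p,R_w(v))^2$ is smooth. Let $2u_p$ be its gradient in $v$ at $v=0$. Since $d(p,\cdot)$ is $1$-Lipschitz and $\mathrm DR_w(0)=\mathrm{id}$, we have $\|u_p\|\le d(p,w)$. Taylor's formula gives a uniform $Z_0$ such that

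$$d(p,R_w(v))^2\le d(p,w)^2+2\langle u_p,v\rangle+Z_0\|v\|^2$$

on that set. After enlarging $Z_0$, this also holds when $\|v\|>r$ and $R_w(v)\in\Theta$. Indeed, the left side is then bounded, and $|\langle u_p,v\rangle|\le\|v\|^2$.

Fix $\sigma\in(0,1)$ with $\sigma\operatorname{diam}\Theta\le r$. Let $x,w\in\Theta$ and $\ell=d(x,w)$. Every path from $w$ to $x$ meets the compact sphere of radius $\sigma\ell$ about $w$. A point $p$ of this sphere nearest to $x$ therefore has $d(x,p)=(1-\sigma)\ell$. For $z=R_w(v)\in\Theta$, the triangle inequality and convexity of the square give

$$d(x,z)^2\le\frac{d(x,p)^2}{1-\sigma}+\frac{d(p,z)^2}{\sigma}\le\ell^2+2\langle u_p/\sigma,v\rangle+\frac{Z_0}{\sigma}\|v\|^2 .$$

Take $u=u_p/\sigma$ and $Z=Z_0/\sigma$. ∎

### A.2 Eigenvalue bounds of $\mathcal H_t^k$

**Lemma A.3.** *Constants satisfying (5) exist.*

*Proof.* By (A.1), $|\kappa^{-1}-1|=O(\|\eta\|)$. With (A.2) and (2), this gives $\|y\|\le c\|\eta\|=c\|s\|$ for a constant $c$. Isometric transport preserves this inequality and the storage test.

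Multiplying $s$ and $y$ by a common nonzero scalar changes neither (1) nor the initial operator. So, in an orthonormal basis, $\tilde{\mathcal H}^k$ is either the identity or a continuous function of at most $L$ points of the compact set

$$\{(s,y):\|s\|=1,\ \|y\|\le c,\ \langle s,y\rangle\ge\epsilon\}.$$

Every value of this function is positive definite. Indeed, if $\mathcal H\succ0$, the updated quadratic form

$$\langle Vv,\mathcal HVv\rangle+\langle s,v\rangle^2/\langle s,y\rangle$$

vanishes only if $\langle s,v\rangle=0$ and $Vv=0$, and then $v=Vv=0$.

Thus all the $\tilde{\mathcal H}^k$ lie in one compact set of positive definite matrices. Conjugation by the isometry $\mathcal T_\eta$ preserves the resulting bounds. ∎

### A.3 One-step inequalities

Fix an epoch and drop the superscript $k$. Put $g_t=\operatorname{grad}f(w_t)$ and

$$F_t=\mathbb Ef(w_t),\qquad G_t=\mathbb E\|g_t\|^2,\qquad X_t=\mathbb E\|\xi_t\|^2,\qquad D_t=\mathbb E\,d(w_0,w_t)^2 .$$

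**Lemma A.4.** *The following inequalities hold, and they remain true with $\mathbb E_k$ in place of $\mathbb E$:*

$$X_t\le G_t+2B^2D_t,\tag{A.3}$$

$$F_{t+1}\le F_t-\alpha_t\gamma G_t+\tfrac12\Lambda\alpha_t^2\Gamma^2X_t,\tag{A.4}$$

$$D_{t+1}\le D_t+2\alpha_t\Gamma\sqrt{D_tG_t}+Z\alpha_t^2\Gamma^2X_t.\tag{A.5}$$

*Proof.* Let $\mathbb E_i$ average over the current index only, and put $Y=\operatorname{grad}f_i(w_t)-\mathcal T_\eta\operatorname{grad}f_i(w_0)$. Then $\xi_t=g_t+Y-\mathbb E_iY$. By (A.2) and (1.6),

$$\mathbb E_i\|\xi_t\|^2\le\|g_t\|^2+\mathbb E_i\|Y\|^2\le\|g_t\|^2+2B^2d(w_0,w_t)^2 .$$

This gives (A.3).

The operator $\mathcal H_t$ does not depend on $i$. Hence the step $v=-\alpha_t\mathcal H_t\xi_t$ satisfies $\mathbb E_iv=-\alpha_t\mathcal H_tg_t$ and $\|v\|\le\alpha_t\Gamma\|\xi_t\|$. Taylor's formula with (1.2) and (1.3), and inequality (4), give

$$f(w_{t+1})\le f(w_t)+\langle g_t,v\rangle+\tfrac12\Lambda\|v\|^2,$$

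$$d(w_0,w_{t+1})^2\le d(w_0,w_t)^2+2\langle u,v\rangle+Z\|v\|^2 .$$

Here $u$ depends only on $w_0$ and $w_t$. By (5),

$$\mathbb E_i\langle g_t,v\rangle\le-\alpha_t\gamma\|g_t\|^2,\qquad\mathbb E_i\langle u,v\rangle\le\alpha_t\Gamma\,d(w_0,w_t)\|g_t\| .$$

Taking expectations, with Cauchy–Schwarz for the last product, gives (A.4) and (A.5). ∎

### A.4 Proof of global convergence (Theorem 3.1)

Under Option II the iterates form a single sequence $w_j$, with step sizes $\alpha_j$. Put $b_j=\|\operatorname{grad}f(w_j)\|^2$. Since $f$ and the $\xi_j$ are bounded, summing (A.4) gives $\mathbb E\sum\alpha_jb_j<\infty$. Hence $\sum\alpha_jb_j<\infty$ almost surely.

By (3), $\|\operatorname{grad}f\|$ is $\beta$-Lipschitz on $\Theta$. By (A.1), $d(w_j,w_{j+1})=O(\alpha_j)$. So $|b_{j+1}-b_j|\le c\alpha_j$ for a constant $c$, and

$$|b_{j+1}^2-b_j^2|\le2c\alpha_jb_j+c^2\alpha_j^2 .$$

The right side is summable almost surely, so $b_j$ converges. The limit is $0$, because $\sum\alpha_j=\infty$ and $\sum\alpha_jb_j<\infty$. Bounded convergence gives $\mathbb Eb_j\to0$. ∎

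### A.5 Proof of the global rate (Theorem 3.2)

(i) Let $G$, $X$ and $D$ be the sums of $G_t$, $X_t$ and $D_t$ over $0\le t<m$. Since $D_0=0$, summing (A.5) and applying Cauchy–Schwarz bounds every $D_t$ by $2\alpha\Gamma\sqrt{DG}+Z\alpha^2\Gamma^2X$. Therefore

$$D\le2m\alpha\Gamma\sqrt{DG}+Zm\alpha^2\Gamma^2X\le\tfrac12D+2m^2\alpha^2\Gamma^2G+Zm\alpha^2\Gamma^2X .$$

Solve for $D$ and insert the result into the sum of (A.3):

$$X\le G+2B^2D\le(1+8m^2h^2)G+4Zmh^2X .$$

Since $4Zmh^2\le\frac12$, we get $X\le2(1+8m^2h^2)G$. The sum of (A.4) now gives

$$F_0-F_m\ge\alpha\gamma G-\tfrac12\Lambda\alpha^2\Gamma^2X\ge\alpha\delta G .$$

Add these inequalities over the $K$ epochs and divide by $T\alpha\delta$.

(ii) Since $2\tau_1+1\ge2\tau_1$, the chosen parameters satisfy

$$h=\frac{\mu_0\tau_1}{N^{a_1}\zeta^{a_2}},\qquad mh\le\frac{N^{a_1/2}}{10\zeta\tau_1}.$$

Consequently,

$$8Zmh^2\le\frac{4Z\mu_0}{5\zeta}\le1,\qquad 8m^2h^3\le\frac{2\mu_0}{25\,\zeta^{2+a_2}\tau_1}.$$

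Thus the first term on the right of (6) is at least $8m^2h^3$, and the second equals $h$. Multiplying (6) by $\Lambda\Gamma/B$ gives

$$\gamma-\frac{\varrho\Gamma}{\mu_0\tau_1}>\alpha\Lambda\Gamma^2(1+8m^2h^2).$$

Hence $\alpha\delta>\alpha\varrho\Gamma/(\mu_0\tau_1)=\varrho/(BN^{a_1}\zeta^{a_2})$, and (i) gives (7). ∎

## B Proof for retraction-convex functions (Theorem 3.3)

**Convexity estimates.** Let $w\in\Theta_0$, $r=d(w,w^*)$ and $g=\operatorname{grad}f(w)$. Taylor's formula along the curve from $w^*$ to $w$, with (2), gives

$$\tfrac12\lambda\tau_1^2r^2\le f(w)-f(w^*)\le\tfrac12\Lambda\tau_2^2r^2 .\tag{B.1}$$

Along the curve from $w$ to $w^*$, with $\eta=R_w^{-1}(w^*)$, it gives

$$f(w^*)-f(w)\ge\langle g,\eta\rangle+\tfrac12\lambda\|\eta\|^2\ge-\|g\|^2/(2\lambda).$$

Combining these bounds, and using (3) for the upper estimate, we obtain

$$\lambda\tau_1r\le\|g\|\le Br.\tag{B.2}$$

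In particular, $\lambda\tau_1\le B$.

Put $h=\alpha\Gamma B$ and $q=\alpha\gamma\lambda^2\tau_1^2-\frac52\Lambda h^2$, which is positive by hypothesis. Maximizing this quadratic over $\alpha$, and using $\gamma\le\Gamma$, $\lambda\le\Lambda$ and $\lambda\tau_1\le B$, gives

$$q\le\frac{\gamma^2\lambda^4\tau_1^4}{10\Lambda\Gamma^2B^2}\le\frac{\lambda\tau_1^2}{10}.\tag{B.3}$$

**One epoch.** Condition on the history before epoch $k$, and suppose that the epoch stays in $\Theta_0$ for every choice of indices. Put $U_t=\mathbb E_k\,d(w_t,w^*)^2$. Since $D_t\le2U_t+2U_0$, inequalities (A.3) and (B.2) give $X_t\le B^2(5U_t+4U_0)$. Then (A.4) and (B.2) give

$$F_{t+1}\le F_t-qU_t+2\Lambda h^2U_0 .$$

By (B.1) and (B.3), $F_m-f(w^*)\ge qU_m$ and $F_0-f(w^*)\le\frac12\Lambda\tau_2^2U_0$. Summing over $0\le t<m$ therefore yields

$$q\sum_{t=1}^mU_t\le\big(\tfrac12\Lambda\tau_2^2+2m\Lambda h^2\big)U_0 .\tag{B.4}$$

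A Karcher mean $\bar w$ satisfies, by minimality,

$$d(\bar w,w^*)^2\le\frac2m\sum_{t=1}^m\big(d(\bar w,w_t)^2+d(w_t,w^*)^2\big)\le\frac4m\sum_{t=1}^md(w_t,w^*)^2 .$$

A uniformly chosen iterate satisfies the same bound in expectation, even with $1$ in place of $4$. With (B.4), this proves (8) for such an epoch. Taking total expectations gives the last sentence of the theorem.

**Localization.** By (2) and (A.1), $\Theta_0$ is a neighborhood of $w^*$. By (A.2) and (3), for every choice of index,

$$\|\xi_t\|=O\big(d(w_t,w^*)+d(w_0,w^*)\big).$$

Induction on $t$, using (A.1), gives $d(w_t,w^*)\le c\,d(w_0,w^*)$ for $t\le m$, with $c$ independent of $k$ and of the indices. Thus an epoch that starts close enough to $w^*$ stays in $\Theta_0$ for every choice of indices. If $\tilde w^k\to w^*$, this applies to all sufficiently large $k$. ∎
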